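\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks]{hyperref}
\newcommand{\method}{LeanMAS\xspace}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sel}{\mathrm{Select}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{How Many Agent Calls Does Secure Aggregation Need\\ in the Long Run?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Chen, and Gong protect a group of $m$ agents against a minority of $f$ malicious ones. Their rule calls every agent on every subtask and selects a response whose error is at most a fixed multiple of the worst benign error. We determine, up to a universal constant factor, how far the number of calls can be reduced. Suppose that the malicious agents stay the same over a long sequence of subtasks, and that the guarantee may fail on an expected fraction $\eta\le1/4$ of the subtasks. With $\gamma=1-2f/m$, the optimal number of sequential calls per subtask is
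\[
\Theta\left(\min\left\{f,\ 1+\frac{\ln(1+\gamma/\eta)}{\ln(m/2f)}\right\}\right).
\]
At their recommended setting $f=m/2-1$, this is $\Theta(\min\{m,1/\eta\})$, whereas protocols without memory need $\Omega(m)$ calls. The lower bound comes from a \emph{decoy attack} and holds even if the ground truth is revealed after each subtask. The matching protocol, \method{}, receives no ground truth, does not know how much benign agents disagree, and tolerates an attacker who sees every call. Its internal computation can be exponential in $m$, and it needs a warm-up of $m^{O(1/\eta)}$ subtasks. With $O(\ln^2(1/\eta))$ times as many calls, a warm-up of $O(m^2+m/\eta)$ subtasks suffices.
\end{abstract}

\section{Introduction}
A multi-agent system can withstand malicious agents through redundancy. A manager gives the same subtask to a group of $m$ agents and aggregates their responses. Wang, Chen, and Gong~\cite{wang} recently proposed the aggregation rule SecMAS, which applies Krum~\cite{krum} to the embeddings of the responses. They proved that, with at most $f$ malicious agents, the error of the selected response is at most a factor $C(m,f)$ times the worst benign error. The guarantee adapts to each subtask: the manager need not know whether the subtask is easy or hard. For developers who do not know the number of malicious agents, they suggest $f=m/2-1$.

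This protection costs $m$ calls to LLM agents per subtask. We ask how many calls are necessary if the same guarantee must hold on all but an $\eta$ fraction of the subtasks.

Two standard methods save calls, and neither answers the question. The first samples a random committee for each subtask~\cite{allouah}. If the benign agents have a small margin $\gamma=1-2f/m$, it needs on the order of $\min\{f,\gamma^{-2}\ln(1/\eta)\}$ calls, which is linear in $m$ at the suggested setting. The second removes agents that are caught in a disagreement~\cite{hirt,gupta}. It can reduce the cost to about one call, but it needs a disagreement to prove that someone is malicious. Here benign agents may disagree on any hard subtask, so no disagreement proves anything.

We first show that this ambiguity has a price. In our \emph{decoy attack}, the mistakes of benign agents on hard subtasks look exactly like attacks by other coalitions. The manager's observations are independent of which agents are malicious. A manager that makes few calls must leave some coalition unchecked, and that coalition may be the real one.

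We then show that this price is the only one, up to a constant factor. Our protocol \method{} reduces each subtask to a vote between two responses and learns whom to ask. It does not try to identify the malicious agents, which can be impossible. Instead, it ensures that each set of $m-f$ agents is rarely overruled when it is unanimous. The benign agents contain such a set.

All our results concern a fixed set of malicious agents and a failure fraction $\eta\le1/4$. We prove the following.
\begin{itemize}
\item Every protocol needs $\Omega(\Lambda)$ calls per subtask on average, where
\begin{equation}\label{eq:Lambda}
\Lambda=\min\left\{f,\ 1+\frac{\ln(1+\gamma/\eta)}{\ln(m/2f)}\right\}.
\end{equation}
This holds for every number of subtasks and every finite error factor, even if the benign agents respond independently and satisfy the assumption of~\cite{wang}.
\item Over sufficiently many subtasks, $O(\Lambda)$ sequential calls suffice with error factor $\min\{5,C(m,f)\}$. In particular, $O(1/\eta)$ calls suffice for every group size, even if the benign majority is a single agent. For $\eta\le\gamma^2\le1/4$, the optimum is $\Theta(\min\{f,\gamma^{-1}\ln(1/\eta)\})$, so the factor $\gamma^{-2}$ of sampling improves to exactly $\gamma^{-1}$.
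\item With $O(\Lambda\ln^2(1/\eta))$ calls and error factor $5$, a sequence of $O(m^2+m/\eta)$ subtasks is already long enough.
\end{itemize}
We count only calls to agents. The manager's own computation is not restricted.

\section{Background on Multi-Agent Systems}
We consider one agent group $[m]=\{1,\dots,m\}$ that receives $h$ subtasks, possibly from many user tasks. At most $f$ agents are malicious, where $1\le f<m/2$. Throughout,
\[
\theta=2f/m,\qquad \gamma=1-\theta,\qquad \beta=\ln(1/\theta).
\]
We identify a response with its embedding, which is a unit vector. Thus $\|x-y\|^2=2(1-\cos(x,y))$. A \emph{protocol} performs three steps in each iteration $i$.

\para{Step I: subtask arrival} The subtask has a ground-truth solution $\e_i^*$. Each benign agent $j$ has a response $\e_i^j$, which it returns whenever it is called in this iteration. These vectors may be random and may depend on all earlier iterations. They are fixed before the manager tosses any coins for iteration $i$.

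\para{Step II: agent calls} The manager calls agents one at a time. Each choice may depend on its coins and on all responses received so far.

\para{Step III: aggregation} The manager outputs a solution $\e_i$. Our protocols output a response that they received. Our lower bounds allow any output.

\para{The guarantee of SecMAS} Let $\rho_i=\max_{j\text{ benign}}\|\e_i^j-\e_i^*\|$ be the worst benign error, which the manager does not know. For $m\ge2f+2$, the proof of~\cite[Theorem 1]{wang} shows that SecMAS always satisfies
\begin{equation}\label{eq:guarantee}
\|\e_i-\e_i^*\|\le C\rho_i
\end{equation}
with $C=C(m,f)=1+2\sqrt{(m-f-2)/(m-2f-1)}$. We set $C(2f+1,f)=\infty$. Their probabilistic statement follows from~\eqref{eq:guarantee} by a union bound under the next assumption.

\begin{assumption}[Benign Quality~\cite{wang}]\label{ass}
For each subtask $i$ there is $\sigma_i>0$ such that $\Pr(\cos(\e_i^j,\e_i^*)>1-\epsilon)>1-\exp(-\epsilon^2/2\sigma_i^2)$ for all benign $j$ and all $0<\epsilon<1$.
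\end{assumption}

Our upper bounds do not use this assumption. Our lower-bound instances satisfy it.

\section{Threat Model}
\para{Attacker's goal} Fix an \emph{error factor} $C$. Iteration $i$ \emph{fails} if~\eqref{eq:guarantee} is violated. The attacker wants a high \emph{attack success rate} (ASR), which we define as the expected fraction of the $h$ iterations that fail. Under Assumption~\ref{ass}, for any $z>0$ such that $z\sigma_i<1$ for all $i$, the union bound gives
\begin{equation}\label{eq:prob}
\frac1h\sum_{i=1}^h\Pr\left(\cos(\e_i,\e_i^*)\le1-C^2z\sigma_i\right)\le me^{-z^2/2}+\mathrm{ASR}.
\end{equation}
This is the bound of~\cite[Theorem 1]{wang}, averaged over the subtasks, with the ASR added.

\para{Attacker's capability} Before the first iteration, the attacker chooses a set $F$ of at most $f$ agents. It controls their responses and may decide each one at the moment of the call.

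\para{Attacker's background knowledge} The attacker may know the protocol, the ground truth, all benign responses, every call made so far, and the manager's coins from earlier iterations. It learns about the coins of the current iteration only through the calls.

\para{Cost of security} An \emph{environment} specifies the attacker, the subtasks, and the benign responses. Let $Q_C(m,f,\eta)$ be the infimum of the numbers $q$ with the following property. For all sufficiently large $h$, some protocol makes at most $qh$ calls in expectation and has ASR at most $\eta$, in every environment.

\section{Decoy Attacks: A Lower Bound for Every Protocol}
\subsection{Overview}
Split the agents into two camps of nearly equal size that give different responses. If a few agents defect from one camp, at most $f$ remain in it, and all of those could be malicious. In that case the manager must side with the other camp. It therefore has to search for defectors, even on the subtasks that have none.

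The attacker faces a trade-off. With many possible sets of defectors, the search is hard. However, each set then occurs rarely, and only the set that matches the real coalition is sure to count as an attack. If there are $N$ sets and the search overlooks $N'$ of them, the ASR is at least of order $N'/N^2$. The next lemma makes this ratio large against every short search.

\subsection{Constructing the Attack}
\begin{lemma}[Covering Lists]\label{lem:cover}
Let $1\le d\le f/4$ be an integer and let $A$ be a set with $f\le|A|\le(m+1)/2$. For some $N\ge1$, there is a list of $N$ subsets of $A$, each of size at most $f$, with the following property. Every $P\subseteq A$ with $|P|\le d$ is contained in at least $\kappa N^2$ entries of the list, where $\kappa=\theta^{68d}/(113d)$.
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{app:lower}.\end{proof}

Partition $[m]$ into camps $A_0$ and $A_1$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $\cF_b$ be the list given by Lemma~\ref{lem:cover} for $A_b$, and let $N_b$ be its length. Fix two distinct responses $u_0,u_1$.

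\para{Choosing the coalition} The attacker draws a uniform bit $b^*$ and corrupts a uniform entry $F$ of $\cF_{b^*}$.

\para{Generating a subtask} Independently in each iteration, draw a uniform bit $b$. With probability $1/2$ let $M=A_b$, and call the subtask a \emph{tie}. Otherwise let $M$ be a uniform entry of $\cF_b$. The ground truth is $u_{1-b}$.

\para{Generating the responses} Agents outside $M$ return the ground truth. Each agent in $M$ independently returns the ground truth with probability $1/(2d)$ and returns $u_b$ otherwise. Benign and malicious agents follow the same script.

\para{Remarks} Given the subtask, the benign responses are independent. They satisfy Assumption~\ref{ass} with $\sigma_i=\Delta\sqrt d$, where $\Delta=1-\cos(u_0,u_1)$. Indeed, for $\epsilon>\Delta$ the probability in the assumption is $1$. For $\epsilon\le\Delta$ it is at least $1/(2d)\ge\epsilon^2/2\sigma_i^2>1-\exp(-\epsilon^2/2\sigma_i^2)$. When $M=F$, all benign agents are exactly right, so $\rho_i=0$ and every $\sigma_i>0$ is valid. These subtasks are the attacks, and the others are decoys.

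\subsection{Effectiveness of the Attack}
\begin{theorem}[Lower Bound]\label{thm:lower}
Let $1\le d\le f/4$ be an integer, and let $h\ge1$ and $C<\infty$. If a protocol makes at most $dh/8$ calls in expectation under the decoy attack, then for some coalition $F$,
\[
\mathrm{ASR}\ \ge\ \frac{\theta^{68d}}{4000\,d}.
\]
This holds even if the ground truth and all $m$ responses are revealed after every iteration.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:lower}.\end{proof}

The failures counted in the proof are large. The output is at distance at least $\|u_0-u_1\|/2$ from the ground truth, although every benign response equals the ground truth.

\subsection{Protocols without Memory}
A protocol is \emph{memoryless} if its behavior in an iteration does not depend on earlier iterations. SecMAS is memoryless, as is any fixed rule applied to a fresh random committee. For comparison, we record the standard sampling lower bound (cf.~\cite{ceg}) in our model.

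\begin{proposition}\label{prop:memoryless}
Let $f\ge m/4$, $0<\eta\le1/4$, and $C<\infty$. If a memoryless protocol has ASR at most $\eta$ in every environment, then in some environment it makes $\Omega(\min\{f,\gamma^{-2}\ln(1/\eta)\})$ expected calls per subtask.
\end{proposition}
\begin{proof}The proof is in Appendix~\ref{app:memoryless}.\end{proof}

\section{\method: Secure Aggregation with Few Calls}\label{sec:method}
\para{Intuition} A small random committee may have a malicious majority, but it very likely has a benign third. That is enough to nominate two responses, one of which is good. If the other is bad, all benign agents prefer the good one. So it remains to hold a vote that rarely overrules unanimous benign agents.

Each side of the vote tries to name $m-f$ agents who all support it. Two such sets intersect, so a single call refutes one of them. A side loses after too many refutations. If the benign agents are unanimous and their side names a benign set, that set is never refuted. We reward the set that survives to the end, so that it is named more often later. A benign set has many chances to enter each vote, while only one reward is paid.

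\para{Our protocol \method} The parameters are integers $L,k\ge1$. Put
\[
s=L+k,\qquad \delta=\theta^L,\qquad a=\delta/k,\qquad G=m^{2s}/a.
\]
Let $\cH$ be the family of all sets of $m-f$ agents. The manager keeps a probability distribution $\lambda$ on $\cH$, which is initially uniform.

We use the selection rule of Nemirovski and Yudin~\cite{ny} in the form given in~\cite{hs}. For a list $X$ of responses, $\Sel_n(X)$ finds a smallest ball that is centered at an entry of $X$ and contains at least $n$ entries. It returns the center, and it \emph{marks} exactly $n$ entries in the ball.

\para{Step I: nomination} Call $3s-1$ independent uniformly random agents, and let $X$ be the list of their responses. Let $y_0=\Sel_s(X)$. Delete the $s$ marked entries, and let $y_1$ be the result of $\Sel_s$ on the remaining list. From now on, a called agent \emph{votes} $0$ if its response is at least as close to $y_0$ as to $y_1$, and votes $1$ otherwise.

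\para{Step II: vote} Call agents until some value $b$ has received $s$ votes in this step, and output $y_b$. With probability $a$ the vote is \emph{exploratory}, and all its calls are independent and uniformly random. Otherwise the calls are chosen as follows.

A vote for $1-b$ is a \emph{hit} on side $b$. A set $S\in\cH$ is \emph{alive} for side $b$ if no member of $S$ has hit side $b$ in this step. Let $W_b$ be the $\lambda$-mass of these sets. Before each call, side $b$ supplies a vector $\nu_b\in[0,1]^m$.
\begin{itemize}
\item While side $b$ has fewer than $L$ hits, $\nu_b(j)$ is the mass of its alive sets that contain $j$, divided by $W_b$. If $W_b=0$, then $\nu_b(j)=1$ for all $j$.
\item Right after each of its hits numbered $L,\dots,s-1$, side $b$ draws a new \emph{champion}. Each alive set $S$ is drawn with probability $\lambda(S)/\delta$. With the remaining probability, the champion is the dummy set $[m]$. The vector $\nu_b$ is the indicator of the current champion.
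\end{itemize}
The manager calls the first agent $j$ that maximizes $\nu_0(j)+\nu_1(j)$. Appendix~\ref{app:upper} shows that $W_b\le\delta$ after $L$ hits, so the draws are well defined. The \emph{survivor} is the last champion of the winning side, if there is one. An exploratory vote has no survivor.

\para{Step III: weight update} Let $\tau$ be the sequence of calls and votes in Step II. Imagine rerunning Step II with fresh coins, including the exploration coin, while feeding it the votes of $\tau$ in order. Let $p(\tau)$ be the probability that the rerun makes the calls of $\tau$. Let $p(\tau,S)$ be the probability that it does so and has survivor $S$. Each $S\in\cH$ receives the \emph{credit}
\begin{equation}\label{eq:credit}
g(S)=\frac{a\,p(\tau,S)}{\lambda(S)\,p(\tau)}.
\end{equation}
The manager multiplies each $\lambda(S)$ by $1+g(S)/G$ and normalizes.

\para{Adaptive attacks} Malicious agents see the calls, so they could behave well whenever they detect an audit. For this reason \method{} has no separate audit. All credit comes from the same calls that decide the output, and the analysis covers every attacker in our threat model.

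\section{Security Guarantee of \method}
\subsection{Security against Adaptive Attacks}
\begin{theorem}[Security of \method]\label{thm:upper}
Let $L,k\ge1$ be integers, $s=L+k$, and $a=\theta^L/k$. Then \method{} makes fewer than $5s$ calls in every iteration. For $C=5$, every $h$, and every environment,
\[
\mathrm{ASR}\ \le\ \frac{6\,\theta^L}{k}+\frac{2m^{2s+1}}{a\,h}.
\]
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:upper}.\end{proof}

\subsection{Optimality}
With $L=k$, the first term in Theorem~\ref{thm:upper} has the same form as the bound in Theorem~\ref{thm:lower}. Together they determine the cost of security.

\begin{theorem}[Optimal Number of Calls]\label{thm:main}
Let $1\le f<m/2$, $0<\eta\le1/4$, and $\min\{5,C(m,f)\}\le C<\infty$. Then $Q_C(m,f,\eta)=\Theta(\Lambda)$, where $\Lambda$ is defined in~\eqref{eq:Lambda}. The lower bound holds for every $h$. The upper bound holds for all $h\ge m^{O(1/\eta)}$ and limits the calls in every iteration. All implied constants are universal.
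\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:main}.\end{proof}

For $f=m/2-1$ we have $\gamma=2/m$ and $\beta=\Theta(1/m)$, so $\Lambda=\Theta(\min\{m,1/\eta\})$. By Proposition~\ref{prop:memoryless}, a memoryless protocol needs $\Omega(m)$ calls in this setting, even for $\eta=1/4$.

\subsection{Security after a Short Warm-Up}
The second term in Theorem~\ref{thm:upper} is small only for very large $h$. Two other voting procedures avoid this problem.

\begin{theorem}[Short Warm-Up]\label{thm:warm}
Let $0<\eta\le1/4$ and $C=5$. There are protocols with the following guarantees, for every $h$ and every environment.
\begin{enumerate}
\item[(i)] $O(1+\ln(1/\eta)/\beta)$ calls per iteration, and at most $\eta h+2m$ failures in expectation.
\item[(ii)] $O(\ln^2(1/\eta)/\eta)$ calls per iteration, and at most $\eta(h+m^2)+2m$ failures in expectation.
\end{enumerate}
Consequently, $O(\Lambda\ln^2(1/\eta))$ calls per iteration give ASR at most $\eta$ for all $h\ge m^2+4m/\eta$. If $\eta\le\gamma^2$, then $O(\Lambda)$ calls give ASR at most $\eta$ for all $h\ge4m/\eta$.
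\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:warm}.\end{proof}

\section{Related Work}
\para{Secure aggregation rules} The model and the guarantee~\eqref{eq:guarantee} come from~\cite{wang}, which builds on Krum~\cite{krum}. When all responses are available, the error factor $3$ is classical~\cite{ny,hs}. Recent work sharpens related factors for Krum and MultiKrum~\cite{bareilles} and for rules based on enclosing balls~\cite{cambus}. These papers aggregate one set of inputs that is given in full. Our results concern the number of inputs that must be obtained, and we claim no new error factor.

\para{Committee sampling} Allouah et al.~\cite{allouah} analyze uniform client sampling in Byzantine-robust federated learning. Their sample size is governed by the inverse of a Bernoulli divergence, which is of order $\gamma^{-2}$ for small margins. Random panels with Byzantine members also appear in~\cite{lago}. The factor $\gamma^{-2}$ is unavoidable for a single decision~\cite{ceg}. Theorem~\ref{thm:main} shows how much of it can be saved when failures are averaged over many decisions.

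\para{Eliminating malicious parties} Player elimination~\cite{hirt} and the randomized reactive redundancy of Gupta and Vaidya~\cite{gupta} are the closest earlier ways of spreading the cost of security over many tasks. The latter brings the expected redundancy arbitrarily close to one. Both use the fact that an inconsistency implicates a faulty party. Theorem~\ref{thm:lower} shows that their savings do not fully carry over to the model of~\cite{wang}. A recent lower bound for history-dependent client selection~\cite{adapt} concerns a different problem, in which the server observes scores that carry information about who is attacking.

\para{Sources of our techniques} Querying the intersection of two opposing certificates is a classical idea for decision trees~\cite{bi} and quorum systems~\cite{pw}. Querying a variable that refutes many certificates at once goes back at least to Ehrenfeucht and Haussler~\cite{eh}. Lemma~\ref{lem:weights} is the usual multiplicative-weights argument~\cite{lw}, and exploration with importance-weighted credit follows Auer et al.~\cite{auer}. To our knowledge, the decoy construction, the survivor reward, and the resulting bounds are new.

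\section{Conclusion, Limitations, and Future Work}
For a fixed set of malicious agents and a long sequence of subtasks, keeping the guarantee of SecMAS on all but an $\eta\le1/4$ fraction of the subtasks costs $\Theta(\Lambda)$ calls per subtask. Memory can therefore make the cost independent of the group size at any benign majority. It cannot remove the cost of searching for defectors.

Our results are theoretical. The constants are not optimized, and we claim no saving for groups of ten agents, as used in the experiments of~\cite{wang}. Our protocols make calls sequentially, store $\binom mf$ weights, and bound the average failure probability rather than that of each subtask. The lower bound uses benign agents whose response distributions differ. Assumption~\ref{ass} allows this, but identically distributed agents might be cheaper to protect. We leave open whether $O(\Lambda)$ calls are achievable with running time and warm-up polynomial in both $m$ and $1/\eta$.

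\appendix
\section{Proof of Lemma~\ref{lem:cover} and Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $n=|A|$ and $t=f/n\le1$. Since $m/(m+1)\ge(m-1)/m\ge\theta$, we have $t\ge2f/(m+1)\ge\theta^2$. For any integer $1\le v\le n$, we can split $A$ into $v$ blocks whose sizes are $\lfloor n/v\rfloor$ or $\lceil n/v\rceil$. These sizes lie in $[n/(2v),2n/v]$. If $v\ge d$, every $P$ with $|P|\le d$ lies in a union of exactly $d$ blocks. We consider two cases.

\para{Case $t\le7/8$} Take $v=\lceil2d/t\rceil$. Then $d\le v\le3d/t$, and $v\le n$ because $2d/t\le n/2$. List all unions of exactly $d$ blocks. Each has size at most $2dn/v\le tn=f$. Since $3e\le(8/7)^{16}\le t^{-16}$,
\[
N=\binom vd\le(3e/t)^d\le t^{-17d}.
\]
Every $P$ lies in at least one entry, and $1\ge t^{34d}N^2\ge\theta^{68d}N^2\ge\kappa N^2$.

\para{Case $t>7/8$} Take $v=4d\le n$ and $r=\lceil8d(1-t)\rceil\le d$. Deleting $r$ blocks removes at least $rn/(8d)\ge n-f$ agents, so at most $f$ remain. Delete $r$ uniformly random blocks. A fixed collection of $d$ blocks is untouched with probability
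\[
\prod_{l=0}^{r-1}\frac{3d-l}{4d-l}\ \ge\ p:=(2/3)^r.
\]
Form $N=\lceil24d/p\rceil\le25d/p$ sets independently in this way. By the Chernoff bound, the probability that fewer than $Np/2$ of them contain the fixed blocks is at most $e^{-Np/8}\le e^{-3d}$. There are at most $2^{4d}<e^{3d}$ collections of $d$ blocks. So for some list, every $P$ lies in at least $Np/2$ entries.

Since $16\ln(3/2)<7$ and $e^{-(1-t)}\ge t$, we have $p^2\ge\frac49(2/3)^{16d(1-t)}\ge\frac49t^{7d}$. Hence
\[
\frac{Np/2}{N^2}\ge\frac{p^2}{50d}\ge\frac{t^{7d}}{113d}\ge\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The subtasks and responses are generated independently of $(b^*,F)$. So everything the manager sees, including any revealed ground truth, is independent of $(b^*,F)$.

Fix an iteration $i$. Condition on all earlier iterations and on the manager's coins. The manager's behavior in iteration $i$ is now a deterministic decision tree. The current subtask and $(b^*,F)$ are still independent and have their original distributions.

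Run the tree on the \emph{base input}, in which the agents of $A_0$ return $u_0$ and those of $A_1$ return $u_1$. Call the tree \emph{short} if it stops after at most $d$ calls, and \emph{long} otherwise. Let $P$ be the set of agents in its first $d$ calls, or in all its calls if there are fewer. If the subtask $(b,M)$ satisfies $P\cap A_b\subseteq M$, then all agents of $P$ respond as in the base input with probability at least
\begin{equation}\label{eq:half}
\left(1-\frac1{2d}\right)^d\ge\frac12.
\end{equation}

\para{Long trees are expensive} The subtask is a tie with probability $1/2$, and then~\eqref{eq:half} applies. A long tree therefore makes at least $d/4$ calls in expectation. The total budget is $dh/8$, so the expected number of iterations with a long tree is at most $h/2$.

\para{Short trees fail} Let $y$ be the output of a short tree on the base input. By the triangle inequality, there is a bit $b$ with $\|y-u_{1-b}\|\ge\|u_0-u_1\|/2$. At least $\kappa N_b^2$ entries of $\cF_b$ contain $P\cap A_b$. Fix one of them.

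The attacker draws this entry with probability $1/(2N_b)$. Independently, the subtask draws it with probability $1/(4N_b)$. If both happen, then $\rho_i=0$ and the ground truth is $u_{1-b}$. By~\eqref{eq:half}, the tree then outputs $y$ with probability at least $1/2$, and the iteration fails. These events are disjoint for different entries. So a short tree fails with probability at least $\kappa/16$.

Averaged over $(b^*,F)$, the ASR is thus at least $\kappa/32\ge\theta^{68d}/(4000d)$. Some fixed coalition attains at least this average.
\end{proof}

\section{Proof of Proposition~\ref{prop:memoryless}}\label{app:memoryless}
Suppose that the protocol makes at most $q$ expected calls per subtask in every environment. We may assume $q<f/8$. For $b\in\{0,1\}$, consider the environment in which $F$ is a uniform set of $f$ agents, the benign agents always return the ground truth $u_b$, and the agents of $F$ always return $u_{1-b}$. Observe a uniformly random iteration. We may assume that no agent is called twice in it. Cut the iteration off if it attempts more than $f/2$ calls, and let $\mathbb P_b$ be the law of the manager's view of it.

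Let $E$ be the event that the iteration finishes with output $u_1$. By Markov's inequality, $\mathbb P_1(E)\ge1-\eta-1/4\ge1/2$. Also $\mathbb P_0(E)\le\eta$.

Suppose that $t<f/2$ calls have been made and $l$ of them returned $u_1$. The next call returns $u_1$ with probability $p_1=(m-f-l)/(m-t)$ under $\mathbb P_1$, and with probability $p_0=(f-l)/(m-t)$ under $\mathbb P_0$. Here $0\le p_1-p_0\le4\gamma/3$ and $1/8\le p_0\le2/3$. The Kullback--Leibler divergence of this call is at most $(p_1-p_0)^2/(p_0(1-p_0))\le17\gamma^2$. The chain rule and data processing give
\[
17\gamma^2q\ \ge\ \mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ \ge\ \frac12\ln\frac1{4\eta(1-\eta)}\ =\ \Omega(\ln(1/\eta)).
\]
This proves the proposition.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
After nomination, every benign agent has a fixed vote, whether or not it is called. Say that the vote \emph{misses} if all benign agents vote $b$ and the output is $y_{1-b}$, chosen as the winner of the vote. Fix a set $H\in\cH$ that contains only benign agents. We first prove two lemmas that apply to any voting procedure.

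\begin{lemma}\label{lem:nominate}
Run Step I of \method{} with any integer $n\ge1$ in place of $s$. For $C=5$, the probability that the iteration fails although the vote does not miss is at most $(27\theta/32)^n$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_i$ and $\e^*=\e_i^*$. We use the following standard observation.
\begin{quote}
$(*)$ If a list has at least $n$ benign entries and $\Sel_n$ marks a benign entry, then its output is within $3\rho$ of $\e^*$. If the list has length $2n-1$, the first condition implies the second.
\end{quote}
Indeed, the ball of radius $2\rho$ around a benign entry contains all benign entries. So the selected ball has radius at most $2\rho$, and it contains a point within $\rho$ of $\e^*$. In a list of length $2n-1$, any two sets of $n$ entries intersect.

Let $\alpha=f/m$, and let $Z$ be the number of malicious entries among the $3n-1$. Markov's inequality for $\alpha^{-Z}$ gives
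\[
\Pr(Z\ge2n)\le\alpha^{2n}(2-\alpha)^{3n}\le(27\alpha/16)^n=(27\theta/32)^n,
\]
because $\alpha(2-\alpha)^3\le27/16$ on $[0,1/2]$.

Now suppose $Z<2n$, so that at least $n$ entries are benign. If the first selection marks a benign entry, then $(*)$ applies to $y_0$. Otherwise all benign entries are among the remaining $2n-1$, and $(*)$ applies to $y_1$. So $\|y_b-\e^*\|\le3\rho$ for some $b$.

If the iteration fails, then side $1-b$ wins and $\|y_{1-b}-\e^*\|>5\rho$. Every benign response is then within $4\rho$ of $y_b$ and farther than $4\rho$ from $y_{1-b}$. Hence the vote misses.
\end{proof}

\begin{lemma}\label{lem:weights}
Suppose that in every iteration a voting procedure produces credits $g:\cH\to[0,G]$ such that
\begin{enumerate}
\item[(a)] $\sum_S\lambda(S)g(S)\le a$ always, and
\item[(b)] $\Pr(\text{miss})\le\E\,g(H)+\zeta$, conditioned on everything before the vote.
\end{enumerate}
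If $\lambda$ starts uniform and is updated in proportion to $\lambda(S)(1+g(S)/G)$, then the expected number of misses in $h$ iterations is at most $(2a+\zeta)h+2Gm$.
\end{lemma}
\begin{proof}
By (a), the normalizing factor is at most $1+a/G$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, an update changes $\ln\lambda(H)$ by at least $g(H)/(2G)-a/G$. Initially $\ln\lambda(H)=-\ln\binom mf\ge-m$, and it never exceeds $0$. So the total credit of $H$ is at most $2ah+2Gm$. Take expectations and apply (b).
\end{proof}

We now verify the conditions of Lemma~\ref{lem:weights} for \method{}, with $\zeta=a$.

\para{The vote is well defined} The entries of each $\nu_b$ sum to at least $m-f$. So the called agent $j$ has $\nu_0(j)+\nu_1(j)\ge2(m-f)/m=1+\gamma$. Both terms are at most $1$, and hence
\begin{equation}\label{eq:both}
\nu_0(j)\ge\gamma\quad\text{and}\quad\nu_1(j)\ge\gamma.
\end{equation}
Each of the first $L$ hits on side $b$ therefore multiplies $W_b$ by at most $1-\gamma=\theta$. Thus $W_b\le\delta$ whenever a champion is drawn. By~\eqref{eq:both}, while a side has a champion, every call goes to a member of that champion.

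\para{The credits are bounded} A vote has at most $2s-1$ calls, so exploration gives $p(\tau)\ge am^{-2s}$. The votes in $\tau$ determine the winning side. That side draws at most $k$ champions, and each equals $S$ with probability at most $\lambda(S)/\delta$. So $p(\tau,S)\le k\lambda(S)/\delta=\lambda(S)/a$. By~\eqref{eq:credit}, $g(S)\le m^{2s}/a=G$. Condition (a) follows from $\sum_Sp(\tau,S)\le p(\tau)$.

\para{Misses earn credit} Condition on everything before the vote and on the attacker's coins. Each vote is then a fixed function of the calls made up to that point. A transcript $\tau$ that agrees with this function occurs with probability $p(\tau)$. It occurs together with survivor $H$ with probability $p(\tau,H)$. No other transcript occurs. Summing over the agreeing transcripts,
\begin{equation}\label{eq:mean}
\E\,g(H)=\frac a{\lambda(H)}\sum_\tau p(\tau,H)=\frac a{\lambda(H)}\Pr(H\text{ is the survivor}).
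\end{equation}

If the benign votes are not unanimous, a miss is impossible and (b) holds. Suppose that they all equal $b$. Then $H$ is always alive for side $b$. If side $b$ draws $H$ as its champion, all later calls go to $H$. Side $b$ is then never hit again, so it wins and $H$ is the survivor.

Let $x$ be the probability that the vote is not exploratory and misses. In that event side $b$ is hit $s$ times, so it makes all $k$ draws. Hence, for each $t\le k$, the $t$-th draw takes place with probability at least $x$. Whenever it takes place, it yields $H$ with probability $\lambda(H)/\delta$. The events that the $t$-th draw yields $H$ are disjoint, because side $b$ draws nothing after $H$. Therefore
\[
\Pr(H\text{ is the survivor})\ge kx\,\lambda(H)/\delta=x\,\lambda(H)/a.
\]
By~\eqref{eq:mean}, $\E\,g(H)\ge x\ge\Pr(\text{miss})-a$. This is condition (b).

\para{Combining the bounds} Lemma~\ref{lem:weights} gives at most $3ah+2m^{2s+1}/a$ expected misses. We have $k(27/32)^k\le1/(e\ln(32/27))<3$, so $(27\theta/32)^s\le\theta^L(27/32)^k\le3a$. By Lemma~\ref{lem:nominate}, there are at most $3ah$ other failures in expectation. An iteration makes at most $(3s-1)+(2s-1)<5s$ calls. This proves the theorem.

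\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $D=\ln(1+\gamma/\eta)/\beta$, so that $\Lambda=\min\{f,1+D\}$. We use $\gamma\le\beta\le\gamma/(1-\gamma)$, which gives $D\le1/\eta$ and $1/\gamma\le1+1/\beta$. If $\gamma\le\eta$, then $\beta\le2\gamma$ and $\ln(1+\gamma/\eta)\ge\gamma/(2\eta)$. Hence
\begin{equation}\label{eq:small}
D\ge\frac1{4\eta}\quad\text{whenever }\gamma\le\eta.
\end{equation}

\para{Lower bound} Suppose that a protocol makes at most $qh$ expected calls and has ASR at most $\eta$ in every environment. First let all agents return the ground truth, which is drawn uniformly from $\{u_0,u_1\}$ in each iteration. An iteration with no calls fails with probability at least $1/2$. So $\eta\ge(1-q)/2$, and hence $q\ge1/2$.

Let $d=\lceil8q\rceil\le10q$. If $d>f/4$, then $q>f/40$. Otherwise Theorem~\ref{thm:lower} gives $1/\eta\le4000\,d\,e^{68d\beta}$. Then
\[
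1+\gamma/\eta\le(1+4000\,d\beta)\,e^{68d\beta}\le e^{4068\,d\beta},
\]
so $D\le4068d$. In both cases $q=\Omega(\Lambda)$.

\para{Upper bound $O(f)$} Call the agents $1,\dots,2f+1$ and apply $\Sel_{f+1}$. By $(*)$, this never fails for $C\ge3$. Note that $C(m,f)\ge3$ always.

\para{Upper bound $O(1+D)$ for $C\ge5$} If $\gamma\le\eta/7$, take $L=1$ and $k=\lceil7/\eta\rceil$. Then $s=O(D)$ by~\eqref{eq:small}. If $\gamma>\eta/7$, take $k=\lceil1/\gamma\rceil$ and $L=\lceil\ln(7\gamma/\eta)/\beta\rceil$. Then $k\le2+1/\beta\le2+D/\ln(8/7)$. Also $L\le1+7D$, because $7\gamma/\eta\le(1+\gamma/\eta)^7$.

In both cases $a\le\eta/7$ and $s=O(1+D)$. By Theorem~\ref{thm:upper}, the ASR is at most $\eta$ once $h\ge14m^{2s+1}/(a\eta)$. This threshold is $m^{O(1/\eta)}$, since $s=O(1/\eta)$ and $1/a\le km^L$.

\para{Upper bound $O(1+D)$ when $C(m,f)<5$} In this case $m-f-2<4(m-2f-1)$. Hence $7f<3m$, that is, $\gamma>1/7$. Call $2n-1$ independent uniformly random agents and apply $\Sel_n$. By $(*)$, this fails for $C=3$ only if at least $n$ entries are malicious. By the Chernoff bound, that has probability at most $(4\alpha(1-\alpha))^n=(1-\gamma^2)^n$, where $\alpha=f/m$.

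From $\beta\ge\gamma+\gamma^2/2$ we get $\ln(1+\gamma)\le\gamma\le14\beta/15$, and so $1-\gamma^2\le e^{-\beta/15}$. Thus $n=\lceil15\ln(1/\eta)/\beta\rceil$ suffices. Since $\ln(1/\eta)\le\ln(7\gamma/\eta)\le7\beta D$, we have $n=O(1+D)$. This completes the proof.

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}
Both protocols use the nomination of Lemma~\ref{lem:nominate} and the update of Lemma~\ref{lem:weights}, with $\zeta=0$. Only the vote and the credits change.

\para{Protocol (i)} Let $L=\lceil\ln(3/\eta)/\beta\rceil$, and nominate with $n=L$. Run the vote of Section~\ref{sec:method} without exploration or champions. Stop as soon as one side has $L$ hits, and let the other side win. Give credit $1$ to the sets that are alive for the losing side, and $0$ to all others.

By~\eqref{eq:both}, condition (a) holds with $a=\theta^L$ and $G=1$. After a miss, $H$ is alive for the losing side, so (b) holds. The two lemmas give at most $3\theta^Lh+2m\le\eta h+2m$ expected failures, with fewer than $5L$ calls per iteration.

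\para{Protocol (ii)} Let $w=\eta/6$, $R=2\lceil\log_{4/3}(1/w)\rceil$, and $k=\lceil12R/\eta\rceil$. Nominate with $n=\lceil\log_{32/27}(3/\eta)\rceil$. Each vote starts with two families $\cA_0=\cA_1=\cH$ and with all credits zero. It runs in phases while both families have $\lambda$-mass greater than $w$.

At the start of a phase, call an agent \emph{$b$-heavy} if the sets of $\cA_b$ that contain it have mass at least $\lambda(\cA_b)/4$. Let $\cT_b$ consist of the sets in $\cA_b$ that contain a $(1-b)$-heavy agent. We claim that
\begin{equation}\label{eq:heavy}
\lambda(\cT_b)\ge\lambda(\cA_b)/2\quad\text{for some }b.
\end{equation}
Suppose not. For each $b$, let $x_b(j)$ be the probability that $j$ lies in a set drawn from $\lambda$ conditioned on $\cA_b\setminus\cT_b$. Since $2(m-f)>m$, some $j$ has $x_0(j)+x_1(j)>1$. Both terms are positive, and one of them, say $x_0(j)$, exceeds $1/2$. Then $j$ is $0$-heavy and lies in a set of $\cA_1\setminus\cT_1$. This contradicts the definition of $\cT_1$.

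Choose $b$ as in~\eqref{eq:heavy}, and let $J$ be the set of $(1-b)$-heavy agents. For $S\in\cT_b$, let $j(S)$ be the first agent in $S\cap J$. Define a distribution on $J$ by
\[
\pi(j)=\frac{\lambda(\{S\in\cT_b:j(S)=j\})}{2\lambda(\cT_b)}+\frac1{2|J|}.
\]
The phase calls up to $k$ agents drawn independently from $\pi$, and it stops at the first vote for $b$.
\begin{itemize}
\item If agent $j$ votes $b$, remove from $\cA_{1-b}$ all sets that contain $j$. Add $1/(k\pi(j))$ to the credit of every $S\in\cT_b$ with $j(S)=j$.
\item If none of the $k$ agents votes $b$, remove $\cT_b$ from $\cA_b$.
\end{itemize}
When some family $\cA_b$ has mass at most $w$, side $1-b$ wins. Add $1$ to the credit of every set that remains in $\cA_b$.

\para{Analysis of protocol (ii)} Each phase multiplies the mass of one family by at most $3/4$. So there are at most $R$ phases, and an iteration makes at most $3n+Rk=O(\ln^2(1/\eta)/\eta)$ calls. A phase adds at most $2/k$ to $\sum_S\lambda(S)g(S)$, and at most $2m/k$ to any single credit. Since $2R/k\le\eta/6$, condition (a) holds with $a=\eta/3$ and $G=1+\eta m/6$.

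For condition (b), suppose that all benign agents vote $b$. If the vote misses, then either $H$ is in $\cA_b$ at the end and receives the final credit $1$, or $H$ is removed from $\cA_b$. No member of $H$ votes $1-b$. So $H$ can be removed from $\cA_b$ only in a phase that chooses $b$, has $H\in\cT_b$, and sees no vote for $b$.

Condition on the start of a phase that chooses $b$ and has $H\in\cT_b$. Let $x$ be the probability that it sees no vote for $b$. Each of its $k$ calls is made with probability at least $x$. When a call is made, it goes to $j(H)$ with probability $\pi(j(H))$. That agent votes $b$, and $H$ earns $1/(k\pi(j(H)))$. So the expected credit of $H$ in this phase is at least $x$, which is the probability that the phase removes $H$. Summing over the phases and the final credit gives $\E\,g(H)\ge\Pr(\text{miss})$.

The two lemmas now give at most $\eta h/3+2\eta h/3+2m(1+\eta m/6)\le\eta(h+m^2)+2m$ expected failures.

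\para{Consequences} Run the protocols with $\eta/2$ in place of $\eta$. Protocol (i) then has ASR at most $\eta$ for $h\ge4m/\eta$, and protocol (ii) does for $h\ge m^2+4m/\eta$.

If $\gamma\ge\eta$, then $D\ge(\ln2)/\beta$, so (i) makes $O((1+D)\ln(1/\eta))$ calls. If $\gamma<\eta$, then (ii) makes $O(D\ln^2(1/\eta))$ calls by~\eqref{eq:small}. If $\eta\le\gamma^2$, then $\beta D\ge\frac12\ln(1/\eta)$, so (i) makes $O(1+D)$ calls. Whenever $f<1+D$, use instead the protocol with $2f+1$ calls from Appendix~\ref{app:main}, which never fails. This proves the theorem.

\end{document}
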